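\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dC}{d_{\mathrm{C}}}
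\newcommand{\ts}{\theta^\star}
\newcommand{\tm}{t_{\mathrm{mix}}}

\title{Optimal Berry--Esseen bounds for Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local SGD with $K$ clients and $n$ iterations uses $nK$ observations. Yet the known Berry--Esseen bound for its Polyak--Ruppert average, of order $\sqrt K n^{1/2-\beta}$ for step sizes $t^{-\beta}$, gets worse as clients are added. For smooth, strongly convex, heterogeneous losses, we prove that the average is within $O((nK)^{-1/2})$, in convex distance, of the Gaussian law with the same mean and covariance. This rate is optimal. It holds for all $n$ and $K$, with a constant that depends neither on the communication graph nor on the synchronization period. The final iterate has the optimal rate $n^{-\beta/2}K^{-1/2}$. We show that the earlier rate measures a deterministic heterogeneity bias, and we find its exact constant. Finally, an extrapolated estimator attains the rate $(nK)^{-1/2}$ when centered at the true parameter, for any polynomial number of clients, and gives confidence intervals with the same order of coverage error.
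\end{abstract}

\section{Introduction}

In federated learning \cite{mcmahan}, clients fit a common parameter without pooling their data. In local SGD \cite{stich}, each client takes stochastic gradient steps on its own loss and occasionally averages its iterate with those of other clients. Confidence sets for the common parameter rest on a Gaussian approximation to the output. Central limit theorems are available for a fixed number of clients \cite{li2022} and for a slowly growing number \cite{guchen}.

Bonnerjee, Karmakar and Wu \cite{bkw} obtained the first rate. For $K$ clients, $n$ iterations and step sizes $\eta_t\asymp t^{-\beta}$ with $\beta\in(1/2,1)$, their Theorem 2.1 bounds the convex distance for the Polyak--Ruppert average $\bar Y_n$ by
\begin{equation}\label{eq:old}
\dC\big(\sqrt n(\bar Y_n-\ts),N(0,\Sigma_n)\big)\lesssim \frac1{\sqrt{nK}}+n^{1/2-\beta}\sqrt K+\frac{n^{-\beta/2}}{\sqrt K}.
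\end{equation}
Here $\Sigma_n$ is the covariance of the linearized average, and the constant depends on the spectral gap of the graph and on the synchronization period. The bound is informative only when $K=o(n^{2\beta-1})$. A mean of all $nK$ observations, by comparison, has error $(nK)^{-1/2}$. It is natural to ask whether local SGD can match that benchmark, and how much communication it needs to do so.

\subsection{Main Contributions}

\noindent$\mathbf{(1)}$ In Section \ref{se:optimal} we remove the last two terms of \eqref{eq:old} by matching the mean and covariance. We use six moments and Lipschitz sample Hessians.
\begin{theorem}[Theorem \ref{thm:avg}, Informal]
For all $n$ and $K$, every $\beta\in(0,1)$, and every sequence of doubly stochastic communication matrices,
\[\dC\big(\bar Y_n,N(\E\bar Y_n,\cov\bar Y_n)\big)\lesssim (nK)^{-1/2}.\]
\end{theorem}
\noindent Theorem \ref{thm:last} gives the rate $n^{-\beta/2}K^{-1/2}$ for the final iterate. By Proposition \ref{prop:lower}, no choice of Gaussian law improves either rate.

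\smallskip
\noindent$\mathbf{(2)}$ In Section \ref{se:exact} we evaluate the left side of \eqref{eq:old} in the setting of \cite{bkw}. Its leading term is an explicit multiple of $n^{1/2-\beta}\sqrt K$, so the recentering in (1) cannot be avoided. We also show that using the limiting covariance costs only $n^{\beta-1}$, whatever the value of $K$.

\smallskip
\noindent$\mathbf{(3)}$ In Section \ref{se:rr} we restore the centering at $\ts$. The main step is an expansion of the bias to every order in the step size, with a remainder that is uniform in $K$ and explicit in the mixing time of the network.
\begin{theorem}[Theorem \ref{thm:rr}, Informal]
Suppose the losses are sufficiently smooth, $K\le n^r$, and the network mixes within $n^{1-\epsilon}$ iterations, for some fixed $r,\epsilon>0$. Then a fixed linear combination $\hat\theta_n$ of local SGD averages, computed from the same data, satisfies
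\[\dC\big(\sqrt{nK}(\hat\theta_n-\ts),N(0,V_n)\big)\lesssim (nK)^{-1/2},\]
and $V_n$ is asymptotically the Polyak--Juditsky covariance.
\end{theorem}
\noindent Corollary \ref{cor:ci} turns this into a confidence interval that needs no estimate of a Hessian or of a noise covariance.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|X\|_p=(\E|X|^p)^{1/p}$. The symbol $|\cdot|$ is the Euclidean norm of a vector or tensor and the operator norm of a matrix, while $|\cdot|_\infty$ is the largest absolute row sum. Let $J=K^{-1}\mathbf 1\mathbf 1^\top$, and let $\Phi$ be the standard normal distribution function. For random vectors or their laws,
\[\dC(X,Y)=\sup\{|\IP(X\in B)-\IP(Y\in B)|: B \text{ convex and Borel}\}.\]
This distance is invariant under invertible affine maps. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the dimension, the step-size parameters and the constants in the assumptions. They never depend on $n$ or $K$, and they depend on the network only where we say so.

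\subsection{Related Literature}
For SGD on one machine, Berry--Esseen bounds go back to Shao and Zhang \cite{shaozhang}; see also \cite{sheshukova}. Belomestny et al.\ \cite{belomestny} showed that curvature can force an error of order $n^{1/2-\beta}$ when the average is centered at the minimizer. Centering at the mean, or subtracting a deterministic bias, is used in \cite{caiyang,caiqin} to obtain the order $n^{-\beta/2}$ for linear recursions. The closest result to Theorem \ref{thm:avg} is due to Butyrin et al.\ \cite{butyrin}. They prove the optimal rate $n^{-1/2}$ for one machine and a linear recursion with bounded coefficients, using first and second resampling differences with bounded row sums. We control the same quantities for unbounded nonlinear recursions on a network. This way of proving normal approximations originates with Chatterjee \cite{chatterjee}, and was developed for the convex distance in \cite{schulte,kasprzak}.

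In the federated setting, Levin et al.\ \cite{levin} treat the final iterate of linear stochastic approximation with a server. They allow a growing number of local steps, validate a bootstrap, and recover the rates of \cite{bkw} as a special case. Li, Lei and Wu \cite{lileiwu} show that the iterate of a single client can remain non-Gaussian on large networks; our results concern the average over clients. Gu and Chen \cite{guchen} propose a one-step correction that remains asymptotically normal for more clients than the plain average.

The first-order heterogeneity bias for constant step sizes was computed by Mangold et al.\ \cite{mangold} for federated averaging and by Versini et al.\ \cite{versini} for decentralized SGD. Richardson--Romberg extrapolation was analyzed for SGD in \cite{ddb}, and for federated averaging, with two step sizes, in \cite{mangold}. Intervals built from a few independent runs are known \cite{ibragimov,zhu}. What Section \ref{se:rr} adds is the uniform expansion to all orders and the resulting optimal rate.

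\section{Berry--Esseen theory for local SGD}

\subsection{Preliminaries}
Client $k\in[K]$ has a loss $f_k(\theta,\xi)$ with $\theta\in\R^d$, a weight $w_k$, and i.i.d.\ observations $\xi_1^k,\xi_2^k,\dots$ distributed as $\xi^k$. Different clients are independent. The target $\ts$ minimizes $F(\theta)=\sum_kw_k\E f_k(\theta,\xi^k)$. We absorb the weights into the gradients by writing
\[h_k(\theta,\xi)=Kw_k\nabla f_k(\theta,\xi),\qquad H_k(\theta)=\E h_k(\theta,\xi^k),\qquad \nabla F=K^{-1}\textstyle\sum_kH_k.\]
Put $\zeta_k=H_k(\ts)$ and $A_k=\nabla H_k(\ts)$, so that $\sum_k\zeta_k=0$. Let
\[A=K^{-1}\sum_kA_k,\qquad S=K^{-1}\sum_k\cov\, h_k(\ts,\xi^k),\qquad \Sigma=A^{-1}SA^{-1}.\]

\subsubsection{Communication}
Given deterministic starting points $\theta_0^k$ and deterministic doubly stochastic matrices $C_t\in\R^{K\times K}$, local SGD computes
\begin{equation}\label{eq:alg}
y_t^k=\theta_{t-1}^k-\eta_th_k(\theta_{t-1}^k,\xi_t^k),\qquad \theta_t^k=\sum_{l=1}^KC_t(k,l)\,y_t^l .
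\end{equation}
Its outputs are $Y_n=K^{-1}\sum_k\theta_n^k$ and $\bar Y_n=n^{-1}\sum_{t=1}^nY_t$. Throughout this section,
\begin{equation}\label{eq:steps}
\eta_t=c_0(t+k_0)^{-\beta},\qquad c_0,k_0>0,\quad \beta\in(0,1).
\end{equation}

The setting of \cite{bkw,guchen} is the \emph{periodic scheme}. There $C_t=\bC$ when $\tau$ divides $t$ and $C_t=I$ otherwise, with $\bC$ symmetric and $\rho:=|\bC-J|<1$. Its mixing time is
\[\tm=\tau\min\{\ell\ge1:|\bC^\ell-J|_\infty\le1/2\}.\]
Since $|\bC^\ell-J|_\infty\le\sqrt K\rho^\ell$, we have $\tm\lesssim\tau\log(2K)/(1-\rho)$.

\subsubsection{Technical assumptions}
\begin{assumption}[with exponent $p\ge4$]\label{as:basic}
There are $\mu,L,\gamma>0$ such that $S\succeq\gamma I$ and, for all $k,\theta,\theta'$,
\begin{gather*}
\langle H_k(\theta)-H_k(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2,\qquad |\nabla H_k(\theta)-\nabla H_k(\theta')|\le L|\theta-\theta'|,\\
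\|h_k(\theta,\xi^k)-h_k(\theta',\xi^k)\|_p\le L|\theta-\theta'|,\qquad \|h_k(\ts,\xi^k)\|_p\le L,\qquad |\theta_0^k-\ts|\le L.
\end{gather*}
\end{assumption}
With $p=4$ this is the framework of \cite{bkw}. We have written out the fourth-moment Lipschitz bound, the non-degeneracy of $S$ and the uniformity over clients, which are implicit there. The optimal rates need more.

\begin{assumption}\label{as:smooth}
For all $k,\theta,\theta'$:
\begin{itemize}
\item[(i)] $f_k(\cdot,\xi)$ is $C^2$ and $\|\nabla h_k(\theta,\xi^k)-\nabla h_k(\theta',\xi^k)\|_3\le L|\theta-\theta'|$;
\item[(ii)] $\cov\, h_k(\theta,\xi^k)\succeq\gamma I$.
\end{itemize}
\end{assumption}
Part (i) holds for least squares, and for ridge-penalized logistic regression with bounded features. In both models, with features $x$ and response $y$, the covariance of the gradient dominates $\E[\var(y\mid x)xx^\top]$ at every $\theta$. Part (ii) is then a non-degeneracy condition on the design.

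\subsection{Optimal Berry--Esseen theorems for client-averaged updates}\label{se:optimal}
The three results below are proved in Appendix \ref{app:optimal}.

\begin{theorem}\label{thm:avg}
Let Assumption \ref{as:basic} hold with $p=6$, together with Assumption \ref{as:smooth}. There is $C=C(d,\mu,L,\gamma,\beta,c_0,k_0)$ such that for all $n,K\ge1$ and all doubly stochastic matrices $C_1,\dots,C_n$,
\[\dC\big(\bar Y_n,N(\E\bar Y_n,\cov\bar Y_n)\big)\le\frac C{\sqrt{nK}}.\]
The eigenvalues of $nK\,\cov\bar Y_n$ lie in $[1/C,C]$.
\end{theorem}

\begin{theorem}\label{thm:last}
Under the same assumptions and with the same uniformity,
\[\dC\big(Y_n,N(\E Y_n,\cov Y_n)\big)\le C\,\frac{n^{-\beta/2}}{\sqrt K}.\]
The eigenvalues of $n^\beta K\,\cov Y_n$ lie in $[1/C,C]$.
\end{theorem}

The bound for the final iterate in \cite[Theorem 2.2]{bkw}, centered at $\ts$, has the additional term $n^{1/2-\beta}\sqrt K$. Both of our rates are attained on every network.

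\begin{proposition}\label{prop:lower}
Let $d=1$, $w_k=1/K$, $f_k(\theta,\xi)=(\theta-\xi)^2/2$, $\theta_0^k=0$ and $\eta_1\le1$, and let $\xi^k+1$ be standard exponential. For $n\ge C$, all $K$, all doubly stochastic $C_1,\dots,C_n$, and every Gaussian variable $G$,
\[\dC(\bar Y_n,G)\ge c(nK)^{-1/2},\qquad \dC(Y_n,G)\ge c\,n^{-\beta/2}K^{-1/2}.\]
\end{proposition}

\begin{remark}[Why no spectral gap is needed]
The effect of one observation on later iterates is dominated by a damped random walk on the clients. Column sums equal one, so the total influence that an observation exerts is bounded. Row sums equal one, so the total influence that an iterate receives is bounded. These two facts bound the total interaction of one observation with all the others. The speed at which the walk spreads plays no role, and the graph may even be disconnected. The network still affects the mean and the covariance.
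\end{remark}

\subsection{The exact cost of centering at the minimizer}\label{se:exact}
We now consider the periodic scheme. Let $\cA_s^t=\prod_{j=s+1}^t(I-\eta_jA)$ and
\[Q_t=\eta_t\sum_{j=t}^n\cA_t^j,\qquad \Sigma_n=\frac1{nK}\sum_{t=1}^nQ_tSQ_t^\top .\]
This is the matrix in \eqref{eq:old}. Define
\begin{equation}\label{eq:b}
\mathbf G=\frac{\tau-1}2(I-J)+\tau\sum_{\ell\ge1}(\bC^\ell-J),\qquad b=\frac1K\sum_{k,l}\mathbf G(k,l)A^{-1}A_k\zeta_l,
\end{equation}
and put $\lambda_n=n^{-1/2}\big|\Sigma_n^{-1/2}\sum_{t=1}^n\eta_tQ_tAb\big|$. The next theorem, proved in Appendix \ref{app:exact}, does not use Assumption \ref{as:smooth}.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{as:basic} hold with $p=4$, and let $\beta\in(1/2,1)$. For all $n$ and $K$, with constants that also depend on $\tau$ and $\rho$,
\begin{align}
\dC\big(\sqrt n(\bar Y_n-\E\bar Y_n),N(0,\Sigma_n)\big)&\lesssim\frac{n^{-\beta/2}}{\sqrt K}+\frac{\log(2K)}{\sqrt n},\label{eq:centered}\\
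\dC\big(\sqrt n(\bar Y_n-\ts),N(0,\Sigma_n)\big)&=2\Phi(\lambda_n/2)-1+O\Big(\frac{n^{1/2-\beta}}{\sqrt K}+\sqrt{\frac Kn}\Big).\label{eq:exact}
\end{align}
Replacing $\Sigma_n$ by $K^{-1}\Sigma$ changes either left side by $O(n^{\beta-1})$. As $n\to\infty$, uniformly in $K$,
\begin{equation}\label{eq:lambda}
\lambda_n=(1+o(1))\frac{c_0}{1-\beta}\,|\Sigma^{-1/2}b|\;n^{1/2-\beta}\sqrt K .
\end{equation}
\end{theorem}

\begin{remark}[Two regimes]
Suppose $|b|$ is bounded below, $K\to\infty$ and $K=o(n^{2\beta-1})$. Then the left side of \eqref{eq:old} is asymptotic to $\lambda_n/\sqrt{2\pi}$. For example, take $d=1$, $\tau=2$ and $\bC=J$, with $(A_k,\zeta_k)=(1,-1)$ for half of the clients and $(3,1)$ for the others. Then $b=1/4$. On the other hand, $b=0$ when all $A_k$ are equal or all $\zeta_k$ vanish. In that case \eqref{eq:exact} tends to zero for every $K=o(n)$.
\end{remark}

\begin{remark}[No transition at $K=\sqrt n$]
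For the target $N(0,K^{-1}\Sigma)$, Theorem 2.3 of \cite{bkw} gives the bound $\sqrt K(n^{1/2-\beta}+n^{\beta-1})$, from which a phase transition at $K\asymp\sqrt n$ is inferred there. Theorem \ref{thm:exact} gives $n^{1/2-\beta}\sqrt K+n^{\beta-1}$, which vanishes throughout the range $K=o(n^{2\beta-1})$. For fixed $\tau$ and $\rho$, that transition therefore does not occur.
\end{remark}

\section{Optimal inference with polynomially many clients}\label{se:rr}

\subsection{Motivation and the estimator}
Inference on $\ts$ at the accuracy of Theorem \ref{thm:avg} calls for a bias of order $(nK)^{-1}$. We obtain it by Richardson--Romberg extrapolation. Fix an integer $m\ge2$, $\beta\in(0,1)$ and $c_0>0$, and set
\[\eta=c_0n^{-\beta},\qquad n_0=\lfloor n^{(1+\beta)/2}/2\rfloor.\]
For $j\in[m]$, run the periodic scheme with the constant step size $j\eta$, using the same observations in all runs. Denote the client averages by $Y_t^{(j)}$, and define
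\begin{equation}\label{eq:rr}
\hat\theta_n=\sum_{j=1}^m\frac{\nu_j}{n-n_0}\sum_{t=n_0+1}^nY_t^{(j)},\qquad \nu_j=(-1)^{j-1}\binom mj .
\end{equation}
This multiplies computation and message length by $m$. It uses no additional data or communication rounds.

\begin{assumption}\label{as:high}
Each $h_k(\cdot,\xi)$ is $C^{2m}$, and $\big\|\sup_\theta|\nabla^rh_k(\theta,\xi^k)|\big\|_{4m}\le L$ for $1\le r\le2m$.
\end{assumption}

\subsection{Optimal approximation at the true parameter}
The proofs for this section are in Appendix \ref{app:rr}.

\begin{theorem}\label{thm:rr}
Let Assumption \ref{as:basic} hold with $p=4m$, together with Assumption \ref{as:high}. Put $\kappa=\eta\,\tm$ and $V_n=nK\,\cov\,\hat\theta_n$. There are $c,C>0$, independent of $n$, $K$, $\tau$ and $\bC$, such that if $\kappa\le c$, then
\begin{gather}
\dC\big(\sqrt{nK}(\hat\theta_n-\ts),N(0,V_n)\big)\le\delta_{n,K}:=C\Big(\frac1{\sqrt{nK}}+\sqrt{nK}\,\kappa^m\Big),\label{eq:rrbound}\\
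|V_n-\Sigma|\le C\big(\sqrt\kappa+n^{-(1-\beta)/2}\big).\label{eq:rrcov}
\end{gather}
In particular, $\delta_{n,K}\lesssim(nK)^{-1/2}$ if $K\le n^r$, $\tm\le n^{\beta-\epsilon}$ and $m\ge(1+r)/\epsilon$ for some $r,\epsilon>0$.
\end{theorem}

\begin{remark}[Clients and communication]
For fixed $\tau$ and $\rho$, two step sizes give the optimal rate whenever $K\log^2(2K)\le n^{2\beta-1}$. Up to the logarithm, this is the whole range in which \eqref{eq:old} tends to zero. Larger $m$ allows any polynomial $K$. Taking $\beta$ close to one also allows $\tau=n^{1-\epsilon}$, that is, only $n^{\epsilon}$ communication rounds.
\end{remark}

\begin{corol}\label{cor:ci}
In the setting of Theorem \ref{thm:rr}, compute \eqref{eq:rr} on $B\ge2$ disjoint segments of the data streams, each of length $n$ and each from the same starting points. Fix $v\ne0$ and $\alpha\in(0,1)$. Let $\bar x$ and $s^2$ be the sample mean and sample variance of the $B$ values of $v^\top\hat\theta_n$, and let $t^*$ be the $(1-\alpha/2)$-quantile of Student's law with $B-1$ degrees of freedom. Then
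\[\big|\IP\big(|\bar x-v^\top\ts|\le t^*s/\sqrt B\big)-(1-\alpha)\big|\le2B\,\delta_{n,K}.\]
\end{corol}

\section{Conclusion}
The average of local SGD approaches a Gaussian law as fast as a mean of $nK$ independent observations does, on every network. The error that grows with $K$ is a bias, and extrapolation removes it once the network mixes. The optimal rates use stronger assumptions on the gradient noise than \cite{bkw}, and the extrapolated estimator needs the horizon in advance. We have not tracked the dependence on $d$, and we have not addressed the time-uniform couplings of \cite{bkw}.

\appendix

\section{Conventions and auxiliary propositions}\label{app:aux}
The proofs are organized as follows. Propositions \ref{prop:stein}--\ref{prop:var} give the optimal rates on an arbitrary network. Propositions \ref{prop:moment} and \ref{prop:lin} use mixing to identify the covariance, and Proposition \ref{prop:bias} expands the bias. We state them here, deduce the theorems in Appendices \ref{app:optimal}--\ref{app:rr}, and prove them in Appendix \ref{app:auxproofs}.

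\subsection{Conventions and basic estimates}
Let $X$ be a function of independent variables. We write $X^{(i)}$ for its value when variable $i$ is replaced by an independent copy, and
\[\Delta_iX=X-X^{(i)},\qquad \Delta_i\Delta_jX=X-X^{(i)}-X^{(j)}+X^{(i,j)}\quad(i\ne j).\]
The Efron--Stein inequality states that $\|X-\E X\|_2^2\le\frac12\sum_i\|\Delta_iX\|_2^2$. For local SGD the variables are $\xi_i=\xi_s^l$, indexed by $i=(s,l)\in[n]\times[K]$, and there are $N=nK$ of them. Let $\cF_t$ be generated by the observations up to time $t$. Put
\[u_t^k=\theta_t^k-\ts,\qquad P_{s,t}=C_t\cdots C_s,\qquad T_t=\sum_{j=1}^t\eta_j,\qquad \pi_{s,t}=e^{-\mu(T_t-T_s)/2}.\]
Matrices of size $K$ act on the client index of arrays such as $u_t=(u_t^k)_k$ and $\mathbf h_t=(h_k(\theta_{t-1}^k,\xi_t^k))_k$.

Unless stated otherwise, the step sizes are either \eqref{eq:steps} or a constant $\eta\le\eta_*:=\mu/(4pL^2)$. In the second case no implied constant depends on $\eta$. For every fixed $c>0$ and all $s\le t$,
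\begin{equation}\label{eq:sums}
\eta_s\pi_{s,t}^c\lesssim\eta_t,\qquad \sum_{j\le t}\eta_j\pi_{j,t}^c\lesssim1,\qquad \eta_s\sum_{j\ge s}\pi_{s,j}^c\lesssim1 .
\end{equation}
The first bound holds because $\log(\eta_{t-1}/\eta_t)=o(\eta_t)$. The others follow from it and a comparison with $\int_0^\infty e^{-x}dx$.

If $\E[Y\mid X]=0$ and $p\ge2$, then
\begin{equation}\label{eq:rio}
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
\end{equation}
For real variables this is \cite[Proposition 2.1]{rio}. The vector case follows by taking inner products with an independent standard Gaussian vector. Splitting $h_k$ into its mean and its centered part, we get from \eqref{eq:rio} and Assumption \ref{as:basic} that
\begin{equation}\label{eq:contract}
\big\|x-x'-\eta_t\{h_k(x,\xi^k)-h_k(x',\xi^k)\}\big\|_p\le q_t|x-x'| .
\end{equation}
Here $q_t=1-\mu\eta_t/2$ when $\eta_t\le\eta_*$, because the square of the left side is at most $(1-2\mu\eta_t+4pL^2\eta_t^2)|x-x'|^2$. For the boundedly many remaining $t$, take $q_t=1+L\eta_t$. Thus $\prod_{j=s+1}^tq_j\lesssim\pi_{s,t}$, and likewise $|\cA_s^t|\lesssim\pi_{s,t}$. Since $\max_k\|u_t^k\|_p\le q_t\max_k\|u_{t-1}^k\|_p+L\eta_t$, we obtain
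\begin{equation}\label{eq:bounded}
\sup_{t,k}\big(\|u_t^k\|_p+\|\mathbf h_t^k\|_p\big)\lesssim1 .
\end{equation}

Finally, the total variation distance between two Gaussian laws with the same covariance is attained on a half-space. Hence
\begin{equation}\label{eq:shift}
\dC\big(N(x,V),N(0,V)\big)=2\Phi(|V^{-1/2}x|/2)-1\le|V^{-1/2}x| .
\end{equation}

\subsection{Auxiliary propositions}
The first result is a second-order Poincar\'e inequality in the line of \cite{chatterjee,schulte,kasprzak}, in a form suited to unbounded, non-local differences.

\begin{proposition}\label{prop:stein}
Let $W\in\R^d$ be a function of finitely many independent variables, with $\E W=0$ and $\cov W=I$. Put $\alpha_i=\|\Delta_iW\|_6+\sum_{j\ne i}\|\Delta_i\Delta_jW\|_3$. If $\sum_i\alpha_i^2\le L_0$, then
\[\dC(W,N(0,I))\le C(d,L_0)\max_i\alpha_i .\]
\end{proposition}

\begin{proposition}\label{prop:diff}
For $i=(s,l)$ let $e_i(t,k)=\eta_s\pi_{s,t}P_{s,t}(k,l)$ if $t\ge s$, and $e_i(t,k)=0$ otherwise. Under Assumption \ref{as:basic}, $\|\Delta_i\theta_t^k\|_p\lesssim e_i(t,k)$. If moreover $p\ge6$ and Assumption \ref{as:smooth}(i) holds, then for $t\ge s$,
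\begin{equation}\label{eq:diff}
\sum_k\Big(\|\Delta_i\theta_t^k\|_6+\sum_{j\ne i}\|\Delta_i\Delta_j\theta_t^k\|_3\Big)\lesssim\eta_s\pi_{s,t}^{1/2}.
\end{equation}
The left side vanishes for $t<s$.
\end{proposition}

\begin{proposition}\label{prop:var}
Under the assumptions of Theorem \ref{thm:avg}, $\cov\bar Y_n\succeq c(nK)^{-1}I$ and $\cov Y_n\succeq c\,\eta_nK^{-1}I$.
\end{proposition}

The remaining propositions concern the periodic scheme. For constant step sizes we put $\kappa=\eta\,\tm$ and assume $\kappa\le1$. For an array $x=(x^k)_k$, let $\|x\|_*^2=K^{-1}\sum_k\E|x^k|^2$.

\begin{proposition}\label{prop:moment}
Under Assumption \ref{as:basic},
\[\max_k\|u_t^k\|_p\lesssim r_t:=\sqrt{\eta_t/K}+\tm\eta_t+e^{-cT_t}.\]
For the step sizes \eqref{eq:steps}, we also have $\|u_t\|_*\lesssim\sqrt{\eta_t/K}+\eta_t$, with a constant depending on $\tau$ and $\rho$.
\end{proposition}

\begin{proposition}\label{prop:lin}
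Given numbers $|a_t|\le1$, let $Q_t^a=\eta_t\sum_{j=t}^na_j\cA_t^j$, and define $R$ by
\[\sum_{t=1}^na_t\sum_ku_t^k=-\sum_{t=1}^nQ_t^a\sum_k\{h_k(\ts,\xi_t^k)-\zeta_k\}+R .\]
Under Assumption \ref{as:basic}, $\|\Delta_iR\|_2\lesssim r_s$ for every $i=(s,l)$.
\end{proposition}

\begin{proposition}\label{prop:bias}
Let Assumption \ref{as:basic} hold with $p=4m$, together with Assumption \ref{as:high}. There are vectors $b_{r,t}$, not depending on $\eta$, such that for every constant step size with $\kappa\le c$ and every $t\ge0$,
\[\Big|\E Y_t-\ts-\sum_{r=1}^{m-1}b_{r,t}\,\kappa^r\Big|\lesssim\kappa^m+e^{-\mu\eta t/2}.\]
\end{proposition}

\section{Proofs of Theorems \ref{thm:avg} and \ref{thm:last} and Proposition \ref{prop:lower}}\label{app:optimal}

\subsection{Proof of Theorem \ref{thm:avg}}
Let $W=(\cov\bar Y_n)^{-1/2}(\bar Y_n-\E\bar Y_n)$, and recall that $\bar Y_n=N^{-1}\sum_{t,k}\theta_t^k$. By Propositions \ref{prop:diff} and \ref{prop:var} and by \eqref{eq:sums}, for $i=(s,l)$,
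\[\alpha_i\lesssim N^{-1/2}\eta_s\sum_{t\ge s}\pi_{s,t}^{1/2}\lesssim N^{-1/2}.\]
So $\sum_i\alpha_i^2\lesssim1$, and Proposition \ref{prop:stein} gives the rate. The upper bound on the covariance follows from \eqref{eq:diff} and Efron--Stein. \qed

\subsection{Proof of Theorem \ref{thm:last}}
For $W=(\cov Y_n)^{-1/2}(Y_n-\E Y_n)$, the same results give
\[\alpha_i\lesssim(K\eta_n)^{-1/2}\eta_s\pi_{s,n}^{1/2}\lesssim(\eta_n/K)^{1/2}\pi_{s,n}^{1/4},\qquad \sum_i\alpha_i^2\lesssim\sum_s\eta_n\pi_{s,n}^{1/2}\lesssim1 .\]
We conclude as before. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
We detect the third cumulant as in \cite[Proposition 2.3]{butyrin}, with a test function that also ignores shifts of the mean. In this model $Y_t=(1-\eta_t)Y_{t-1}+\eta_tK^{-1}\sum_k\xi_t^k$ on every network. The standardized statistic is therefore $W=\sum_ix_i\xi_i$ with $x_i\ge0$ and $\sum_ix_i^2=1$.

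For the average, let $\varepsilon=N^{-1/2}$; the weight $x_{(t,k)}$ is proportional to $Q_t\lesssim1$. For the final iterate, let $\varepsilon=(\eta_n/K)^{1/2}$; the weight is proportional to $\eta_t\cA_t^n\lesssim\eta_n$. By Proposition \ref{prop:var}, $\max_ix_i\lesssim\varepsilon$ in both cases. Also $\sum_ix_i^3\gtrsim\varepsilon$. For the average this is H\"older's inequality. For the final iterate it holds because $x_{(t,k)}\asymp\varepsilon$ when $n-t\le1/\eta_n$. Expanding the logarithm of the characteristic function gives, uniformly for $u\in[1,2]$,
\[\E\sin(uW)=-\tfrac13u^3e^{-u^2/2}\sum_ix_i^3+O(\varepsilon^2).\]

Choose $g\in C_c^\infty(1,2)$ with $\int g(u)ue^{-u^2/2}du=0$ and $\int g(u)u^3e^{-u^2/2}du=1$. Then $\varphi(x)=\int g(u)\sin(ux)\,du$ is a Schwartz function, and $|\E\varphi(W)|\gtrsim\varepsilon$ for large $n$.

Let $G\sim N(a,\sigma^2)$. We may assume $\dC(W,G)\le\varepsilon$. The classical Berry--Esseen theorem then gives $\dC(G,N(0,1))\lesssim\varepsilon$, so $|a|+|\sigma-1|\lesssim\varepsilon$. Consequently $\E\varphi(G)=\int g(u)\sin(ua)e^{-\sigma^2u^2/2}du=O(\varepsilon^2)$. The claim follows from $|\E\varphi(W)-\E\varphi(G)|\le\dC(W,G)\int|\varphi'|$. \qed

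\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Constants in this section may depend on $\tau$ and $\rho$.

\subsection{Step I: the covariance}
The identity $\eta_{j+1}A\cA_t^j=\cA_t^j-\cA_t^{j+1}$ gives
\[AQ_t-I=-\cA_t^{n+1}+\sum_{j=t}^n(\eta_t-\eta_{j+1})A\cA_t^j .\]
Since $0\le\eta_t-\eta_{j+1}\lesssim(T_{j+1}-T_t)/t$, it follows from \eqref{eq:sums} that $|Q_t-A^{-1}|\lesssim\pi_{t,n}+t^{\beta-1}$. Summing over $t$,
\[|K\Sigma_n-\Sigma|\lesssim n^{\beta-1},\qquad \Big|\sum_t\eta_tQ_tA-T_nI\Big|\lesssim\log(2n).\]
This proves \eqref{eq:lambda}. It also shows that $K\Sigma_n\succeq cI$ for large $n$, and for bounded $n$ the same holds because $Q_n=\eta_nI$. Pinsker's inequality now gives $\dC(N(0,K\Sigma_n),N(0,\Sigma))\lesssim n^{\beta-1}$.

\subsection{Step II: the centered average}
We use \cite[Theorem 2.1]{shaozhang}. Let $W=\sum_i\upsilon_i$, where $\upsilon_i$ is a centered function of the $i$-th of several independent variables, and suppose $\cov W=I$. Let $D$ be any function of these variables. That theorem, applied with $|D|$ and $|D^{(i)}|$, gives
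\[\dC(W+D,N(0,I))\le259\sqrt d\sum_i\E|\upsilon_i|^3+2\E\big[|W||D|\big]+2\sum_i\E\big[|\upsilon_i||\Delta_iD|\big].\]
If $\E D=0$, then by Cauchy--Schwarz and Efron--Stein the last two terms are $O((\sum_i\|\Delta_iD\|_2^2)^{1/2})$.

Take $a_t\equiv1$ in Proposition \ref{prop:lin}. Then $\sqrt n\,\Sigma_n^{-1/2}(\bar Y_n-\E\bar Y_n)=W+D$, with $\|\upsilon_i\|_3\lesssim N^{-1/2}$ and $D=(NK\Sigma_n)^{-1/2}(R-\E R)$. Because $\sum_t\eta_t^2<\infty$,
\[\sum_i\|\Delta_iD\|_2^2\lesssim\frac1n\sum_{s=1}^nr_s^2\lesssim\frac{n^{-\beta}}K+\frac{\tm^2}n .\]
As $\tm\lesssim\log(2K)$, this proves \eqref{eq:centered}.

\subsection{Step III: the mean}
Let $z_t=(I-J)u_t$ and $\bar u_t=\E Y_t-\ts$. Unrolling \eqref{eq:alg} gives
\begin{equation}\label{eq:z}
z_t=(P_{1,t}-J)u_0-\sum_{j=1}^t\eta_j(P_{j,t}-J)\mathbf h_j .
\end{equation}
We have $|P_{j,t}-J|\le\rho^{\lfloor(t-j+1)/\tau\rfloor}$ and $0\le\eta_j-\eta_{t+1}\lesssim(t+1-j)\eta_j^2$. With $\zeta=(\zeta_k)_k$, we also have $\|\E\mathbf h_j-\zeta\|_*\le L\|u_{j-1}\|_*$. Proposition \ref{prop:moment} therefore yields
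\[\|\E z_t+\eta_{t+1}\mathbf G_t\zeta\|_*\lesssim\eta_t\sqrt{\eta_t/K}+\eta_t^2\lesssim\eta_t/K+\eta_t^2,\]
where, with $C_t$ extended periodically to all integers,
\[\mathbf G_t=\sum_{j=-\infty}^t(P_{j,t}-J)=(t\bmod\tau)(I-J)+\tau\sum_{\ell\ge1}(\bC^\ell-J).\]
Define $b_t$ as in \eqref{eq:b}, with $\mathbf G_t$ in place of $\mathbf G$. The sequence $b_t$ is bounded and $\tau$-periodic, with mean $b$.

Taylor's formula gives $K^{-1}\sum_k\E\mathbf h_t^k=A\bar u_{t-1}+K^{-1}\sum_kA_k\E z_{t-1}^k+O(\|u_{t-1}\|_*^2)$. Hence
\[\bar u_t=(I-\eta_tA)\bar u_{t-1}+\eta_t\big\{\eta_tAb_{t-1}+O(\eta_t/K+\eta_t^2)\big\},\]
and so $\sum_{t=1}^n\bar u_t=\sum_{t=1}^n\eta_tQ_tAb_{t-1}+O(1+n^{1-\beta}/K)$.

The identity $Q_t/\eta_t=I+(I-\eta_{t+1}A)Q_{t+1}/\eta_{t+1}$ implies $|\eta_{t+1}Q_{t+1}-\eta_tQ_t|\lesssim\eta_t^2$. The partial sums of $b_t-b$ are bounded. Summation by parts therefore replaces $b_{t-1}$ by $b$ at a cost $O(1)$, and
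\[\E\bar Y_n-\ts=\frac1n\sum_{t=1}^n\eta_tQ_tAb+O\Big(\frac1n+\frac{n^{-\beta}}K\Big).\]
Multiplied by $\sqrt{nK}$, the remainder is the error term in \eqref{eq:exact}, which dominates the right side of \eqref{eq:centered}. Now \eqref{eq:centered}, \eqref{eq:shift} and the triangle inequality give \eqref{eq:exact}. \qed

\section{Proofs of Section \ref{se:rr}}\label{app:rr}

\subsection{Proof of Theorem \ref{thm:rr}}
Since $\tm\ge1$, a small $c$ forces $n$ to be large and $m\eta\le\eta_*$. The weights satisfy $\sum_j\nu_j=1$ and $\sum_j\nu_jj^r=0$ for $1\le r<m$.

\emph{Covariance.} Apply Proposition \ref{prop:lin} to run $j$ with $a_t=1\{t>n_0\}$. The matrices $Q_t^a$ are bounded, and for $t>n_0$ they equal $A^{-1}\{I-(I-j\eta A)^{n-t+1}\}$. Using Efron--Stein for the remainder, we get
\[\frac1n\sum_t|Q_t^a-A^{-1}|\lesssim\frac{n_0}n+\frac1{n\eta},\qquad \frac1N\|R-\E R\|_2^2\lesssim\frac1n\sum_sr_s^2\lesssim\kappa+\frac1{n\eta}.\]
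Combine the runs with the weights $\nu_j$. The linear part of $\sqrt N(\hat\theta_n-\E\hat\theta_n)$ has covariance $\Sigma+O(n^{-(1-\beta)/2})$, and the rest has $L^2$ norm $O(\sqrt\kappa+n^{-(1-\beta)/2})$. This proves \eqref{eq:rrcov}. In particular $V_n\succeq\Sigma/2$ when $c$ is small.

\emph{Normal approximation.} Assumption \ref{as:high} implies Assumption \ref{as:smooth}(i), so \eqref{eq:diff} holds for each run. Resampling differences are linear. Hence $W=V_n^{-1/2}\sqrt N(\hat\theta_n-\E\hat\theta_n)$ has $\alpha_i\lesssim N^{-1/2}$, and Proposition \ref{prop:stein} gives $\dC(W,N(0,I))\lesssim N^{-1/2}$.

\emph{Bias.} Apply Proposition \ref{prop:bias} to run $j$, whose parameter is $j\kappa$. The weights cancel the polynomial terms, so
\[|\E\hat\theta_n-\ts|\lesssim\kappa^m+e^{-\mu\eta n_0/2}\lesssim\kappa^m .\]
The last step uses $\eta n_0\asymp n^{(1-\beta)/2}$ and $\eta\le\kappa$. Now \eqref{eq:shift} gives \eqref{eq:rrbound}. Under the conditions of the final assertion, $nK\kappa^m\lesssim1$. \qed

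\subsection{Proof of Corollary \ref{cor:ci}}
Consider the vector in $\R^B$ of the $B$ errors $v^\top(\hat\theta_n-\ts)$. Its coordinates are independent, and the one-dimensional sections of a convex set are intervals. Replacing the coordinates one at a time by i.i.d.\ centered Gaussians of the same variance thus changes the probability of a convex set by at most $B\delta_{n,K}$. The sample standard deviation is a seminorm on $\R^B$, so the non-coverage event is a disjoint union of two convex cones. Its Gaussian probability is exactly $\alpha$. \qed

\section{Proofs of the auxiliary results}\label{app:auxproofs}

\subsection{Proof of Proposition \ref{prop:stein}}
We follow the smoothing approach of \cite{gotze}. The use of a Poincar\'e inequality to decouple the remainder comes from \cite{schulte}. Let $X_j$ be the independent variables and $X_j'$ their copies. Let $Z\sim N(0,I)$, with density $\phi$. Put $\varepsilon=\max_i\alpha_i$ and $\delta=\dC(W,Z)$. We may assume $\delta\ge\varepsilon$.

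Write $D_j=\Delta_jW$ and $M_j=\E[D_j\mid X_1,\dots,X_j]$. The $M_j$ are the martingale differences of $W$, so
\begin{equation}\label{eq:mart}
\sum_jM_j=W,\qquad \sum_j\E[M_jD_j^\top]=I .
\end{equation}
Let $M_j'$ be $M_j$ with $X_j'$ in place of $X_j$.

\subsubsection*{Step I: a variance bound}
Let $(\Gamma_j)$ be one of the families $(M_j)$, $(|M_j|)$, $(|M_j'|)$. Let $\Psi$ be an $\ell$-Lipschitz function with $\Psi(0)=0$, vector-valued in the first case and real-valued in the others. Then
\begin{equation}\label{eq:ES}
\sd\Big(\sum_j\Gamma_j\cdot\Psi(D_j)\Big)\lesssim\ell\varepsilon ,
\end{equation}
where $\sd$ denotes the standard deviation. To see this, resample the pair $(X_i,X_i')$. Term $i$ changes by at most $2\ell\alpha_i^2$ in $L^2$. For $j\ne i$, both $D_j$ and $\Gamma_j$ change by at most $\|\Delta_i\Delta_jW\|_3$ in $L^3$, the latter by Jensen's inequality. By H\"older's inequality, term $j$ then changes by at most $2\ell\varepsilon\|\Delta_i\Delta_jW\|_3$ in $L^2$. The total change is at most $4\ell\varepsilon\alpha_i$, and Efron--Stein gives \eqref{eq:ES}.

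\subsubsection*{Step II: smoothing}
Let $\psi$ be the indicator of a convex set $B$. For $s\in(0,1)$ put $c_s=\sqrt{1-s^2}$ and $\psi_s(w)=\E\psi(c_sw+sZ)$. The smoothing inequality (\cite{gotze}, \cite[Lemma 2.2]{schulte}) provides $C_d\ge1$ such that for $\sigma\le1/2$,
\[\delta\le\tfrac43\sup_B|\E\psi_\sigma(W)-\E\psi(Z)|+C_d\,\sigma .\]
We choose $\sigma=\delta/(2C_d)$. Differentiating along the Ornstein--Uhlenbeck semigroup gives
\[\E\psi(Z)-\E\psi_\sigma(W)=\int_\sigma^1I_s\,\frac{s\,ds}{c_s^2},\qquad I_s=\E\big[\operatorname{tr}\nabla^2\psi_s(W)-W\cdot\nabla\psi_s(W)\big].\]
It suffices to prove that, for $s\ge\sigma$,
\begin{equation}\label{eq:Is}
|I_s|\lesssim c_s\,\varepsilon\,(s^{-3/2}+\delta s^{-3}).
\end{equation}
Indeed, integration then yields $\delta\lesssim\varepsilon(1+\delta/\sigma)\lesssim\varepsilon$.

From now on $s\ge\sigma$, so $\delta\lesssim s$. The $r$-neighborhood of the boundary of a convex set has Gaussian measure $O(r)$ \cite{ball}. It is also the difference of two nested convex sets. Therefore
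\begin{equation}\label{eq:shell}
\IP\big(\psi(c_sW+sz)\ne\psi(c_sW)\big)\lesssim s(1+|z|),
\end{equation}
the case $s\ge1/2$ being trivial. For $r\ge1$,
\begin{equation}\label{eq:kernel}
\nabla^r\psi_s(w)=(-c_s/s)^r\int\psi(c_sw+sz)\nabla^r\phi(z)\,dz .
\end{equation}
Since $\int\nabla\phi=0$, we may subtract $\psi(c_sw)$ inside the integral. Then \eqref{eq:shell} gives
\begin{equation}\label{eq:grad}
\E|\nabla\psi_s(W)|\lesssim c_s,\qquad \|\nabla\psi_s(W)\|_2\lesssim c_ss^{-1/2}.
\end{equation}
Let $g(y)=\E\psi_s(W+y)$. With $Z$ in place of $W$ this function is $\E\psi(Z+c_sy)$, whose $r$-th derivative is $O(c_s^r)$. By \eqref{eq:kernel}, the replacement changes that derivative by $O(\delta c_s^rs^{-r})$. Hence
\begin{equation}\label{eq:g}
\sup|\nabla g|\lesssim c_s,\qquad \sup|\nabla^3g|\lesssim c_s(1+\delta s^{-3}).
\end{equation}

\subsubsection*{Step III: decoupling}
Define the random function
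\[\Lambda(w)=\sum_jM_j\cdot\{\nabla\psi_s(w)-\nabla\psi_s(w-D_j)\}.\]
The vector $W-D_j=W^{(j)}$ does not involve $X_j$, and $M_j$ integrates to zero over $X_j$. So $\E\Lambda(W)=\E[W\cdot\nabla\psi_s(W)]$. Let $\widetilde W$ be a copy of $W$ independent of everything else. By Taylor's formula, \eqref{eq:mart}, \eqref{eq:g} and $\sum_j\E[|M_j||D_j|^2]\le L_0\varepsilon$,
\[\E\Lambda(\widetilde W)=\sum_j\E\big[M_j\cdot\{\nabla g(0)-\nabla g(-D_j)\}\big]=\E\operatorname{tr}\nabla^2\psi_s(W)+O\big(c_s\varepsilon(1+\delta s^{-3})\big).\]
It remains to compare $\E\Lambda(W)$ with $\E\Lambda(\widetilde W)$. Let $\chi(x)=\min\{1,(2-|x|/s)_+\}$. Write $\Lambda=\Lambda_1+\Lambda_2$, where term $j$ is multiplied by $\chi(D_j)$ in $\Lambda_1$ and by $1-\chi(D_j)$ in $\Lambda_2$.

\emph{Small differences.} Put $U(z)=\sum_j\chi(D_j)M_j\cdot\{\nabla\phi(z+c_sD_j/s)-\nabla\phi(z)\}$. Then $\int U=0$, and a change of variables in \eqref{eq:kernel} gives
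\[\Lambda_1(w)=\frac{c_s}s\int\{\psi(c_sw+sz)-\psi(c_sw)\}U(z)\,dz .\]
The map $x\mapsto\chi(x)\{\nabla\phi(z+c_sx/s)-\nabla\phi(z)\}$ has Lipschitz constant $O(s^{-1}e^{-|z|^2/4})$. So \eqref{eq:ES} gives $\sd\,U(z)\lesssim\varepsilon s^{-1}e^{-|z|^2/4}$. By Cauchy--Schwarz and \eqref{eq:shell},
\[|\E\Lambda_1(W)-\E\Lambda_1(\widetilde W)|\le\frac{c_s}s\int\big|\cov\big(\psi(c_sW+sz)-\psi(c_sW),U(z)\big)\big|\,dz\lesssim c_s\varepsilon s^{-3/2}.\]

\emph{Large differences.} Put $V=\sum_j(|M_j|+|M_j'|)(1-\chi(D_j))$. Since $1-\chi(x)\le|x|^3/s^3$, we have $\E V\lesssim\varepsilon^2s^{-3}$. By \eqref{eq:ES}, $\sd\,V\lesssim\varepsilon/s$. Exchanging $X_j$ and $X_j'$ maps $(M_j,D_j,W^{(j)})$ to $(M_j',-D_j,W)$. Using this in the terms that contain $W^{(j)}$, and then \eqref{eq:grad}, we get
\begin{align*}
|\E\Lambda_2(W)|\le\E\big[V|\nabla\psi_s(W)|\big]&\le\E V\;\E|\nabla\psi_s(W)|+\sd(V)\,\|\nabla\psi_s(W)\|_2\\
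&\lesssim c_s(\varepsilon^2s^{-3}+\varepsilon s^{-3/2}).
\end{align*}
Also $|\E\Lambda_2(\widetilde W)|\le2\,\E V\sup|\nabla g|\lesssim c_s\varepsilon^2s^{-3}$. Since $\varepsilon\le\delta$, these estimates prove \eqref{eq:Is}. \qed

\subsection{Proof of Proposition \ref{prop:diff}}
At time $s$, resampling $\xi_s^l$ changes only $y_s^l$ before the mixing step. By \eqref{eq:bounded}, the change is $O(\eta_s)$ in $L^p$. For $t>s$, conditioning on the past in \eqref{eq:contract} gives
\[\|\Delta_i\theta_t^k\|_p\le q_t\sum_{k'}C_t(k,k')\|\Delta_i\theta_{t-1}^{k'}\|_p .\]
Iteration proves the first claim. As $P_{s,t}$ is doubly stochastic,
\begin{equation}\label{eq:twosums}
\sum_ke_i(t,k)=\eta_s\pi_{s,t}\quad(t\ge s),\qquad \sum_je_j(t,k)=\sum_{s'\le t}\eta_{s'}\pi_{s',t}\lesssim1 .
\end{equation}

Fix $j\ne i$ and a pair $(t,k)$, and write $x=\theta_{t-1}^k$. First suppose $(t,k)\notin\{i,j\}$. All four runs then use the same observation $\xi_t^k$, which is independent of their states. Let $\hat x=x^{(i)}+x^{(j)}-x$, so that $x^{(i,j)}-\hat x=\Delta_i\Delta_jx$. By \eqref{eq:contract}, replacing $x^{(i,j)}$ by $\hat x$ changes the update by at most $q_t\|\Delta_i\Delta_jx\|_3$ in $L^3$. The points $x,x^{(i)},x^{(j)},\hat x$ form a parallelogram. By Assumption \ref{as:smooth}(i), the second difference of $h_k(\cdot,\xi_t^k)$ over it has conditional $L^3$ norm at most $L|\Delta_ix||\Delta_jx|$.

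Next suppose $(t,k)=j$. Then $x$ does not depend on $\xi_j$, and $\|\Delta_i\Delta_jy_t^k\|_3\le2L\eta_t\|\Delta_ix\|_3$. The case $(t,k)=i$ is symmetric. In all cases, H\"older's inequality and the first claim give
\[\|\Delta_i\Delta_jy_t^k\|_3\le q_t\|\Delta_i\Delta_j\theta_{t-1}^k\|_3+C\eta_tE_{ij}(t,k),\]
where
\[E_{ij}(t,k)=e_i(t-1,k)\,e_j(t-1,k)+e_i(t-1,k)1\{(t,k)=j\}+e_j(t-1,k)1\{(t,k)=i\}.\]
Summing first over $j$ and then over $k$ with \eqref{eq:twosums},
\[\sum_k\sum_{j\ne i}E_{ij}(t,k)\lesssim\eta_s\pi_{s,t}1\{t>s\}+1\{t=s\}.\]
The columns of $C_t$ sum to one, so mixing does not increase a sum of norms over $k$. Iterating in $t$ gives
\[\sum_k\sum_{j\ne i}\|\Delta_i\Delta_j\theta_t^k\|_3\lesssim\eta_s\pi_{s,t}(1+T_t-T_s)\lesssim\eta_s\pi_{s,t}^{1/2}.\]
Together with \eqref{eq:twosums}, this is \eqref{eq:diff}. \qed

\subsection{Proof of Proposition \ref{prop:var}}
Fix a unit vector $v$ and let $U=\sum_{t=1}^na_t\sum_kv^\top\theta_t^k$. For the average take $a_t\equiv1$ and $\omega_t=1/\eta_t$. For the final iterate take $a_t=1\{t=n\}$ and $\omega_t=1$. We must show that $\var\,U\gtrsim nK$ and $\var\,U\gtrsim K\eta_n$, respectively.

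For $i=(t,k)$ put $U_i=\E[U\mid\cF_{t-1},\xi_i]-\E[U\mid\cF_{t-1}]$. These variables are centered and orthogonal, and $\E[UU_i]=\E U_i^2$. Hence
\begin{equation}\label{eq:bessel}
\var\,U\ge\sum_i\|U_i\|_2^2 .
\end{equation}
The terms with $t=n$ contribute at least $\gamma K\eta_n^2$. So we may assume that $n$ is large.

\subsubsection*{Step I: sensitivity to one update}
Let $U(y)$ be the value of $U$ when $y_t^k$ is overwritten by $y$. It is $C^1$ in $y$. Put $\varphi_i(y)=\E[U(y)\mid\cF_{t-1}]$. Conditionally on $\cF_{t-1}$, apply the recursions of the preceding proof to the four runs with values $y$, $y+x$, $y+x'$ and $y+x+x'$. All four runs use the same observations, and their second difference at time $t$ is zero.

At time $r\ge t$, the change in $\theta_r^l$ caused by $x$ has conditional $L^6$ norm $O(\pi_{t,r}P_{t,r}(l,k)|x|)$. The conditional $L^3$ norms of the second differences, summed over $l$, are $O(\pi_{t,r}^{1/2}|x||x'|)$. By \eqref{eq:sums}, the first and second differences of $U(y)$ are thus $O(\omega_t|x|)$ and $O(\omega_t|x||x'|)$ in these norms. In particular we may differentiate $\varphi_i$ under the expectation, and $\nabla\varphi_i$ is $C\omega_t$-Lipschitz. Put
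\[g_i=\nabla U(y_t^k),\qquad \bar g_i=\E[g_i\mid\cF_{t-1},\xi_i]=\nabla\varphi_i(y_t^k).\]
Both have $L^2$ norm $O(\omega_t)$.

Let $\bar y=\E[y_t^k\mid\cF_{t-1}]$. Then $\|y_t^k-\bar y\|_4\lesssim\eta_t$, and the conditional covariance of $y_t^k$ is at least $\gamma\eta_t^2I$. Since $U_i=\varphi_i(y_t^k)-\E[\varphi_i(y_t^k)\mid\cF_{t-1}]$, a Taylor expansion at $\bar y$ gives
\begin{equation}\label{eq:Ui}
\|U_i\|_2\ge\sqrt\gamma\,\eta_t\|\nabla\varphi_i(\bar y)\|_2-C\omega_t\eta_t^2\ge\sqrt\gamma\,\eta_t\|\bar g_i\|_2-C'\omega_t\eta_t^2 .
\end{equation}

\subsubsection*{Step II: the sensitivities cannot all be small}
By the chain rule, with $g_{(n+1,l)}=0$,
\[g_{(t,k)}=\sum_lC_t(l,k)\Big\{a_tv+\big(I-\eta_{t+1}\nabla h_l(\theta_t^l,\xi_{t+1}^l)\big)g_{(t+1,l)}\Big\}.\]
Summing over $k$ removes $C_t$, and iterating gives
\[\sum_kg_{(t,k)}=Kv\sum_{r\ge t}a_r-\sum_{r>t}\eta_r\sum_l\nabla h_l(\theta_{r-1}^l,\xi_r^l)\,g_{(r,l)} .\]
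The matrix $\nabla h_l(\theta_{r-1}^l,\xi_r^l)$ is determined by $\cF_{r-1}$ and $\xi_r^l$. Its $L^2$ norm is at most $\sqrt dL$, by Assumption \ref{as:basic} and Fatou's lemma. Taking expectations,
\begin{equation}\label{eq:adjoint}
K\sum_{r\ge t}a_r\le\sum_k\|\bar g_{(t,k)}\|_2+C\sum_{r>t}\eta_r\sum_l\|\bar g_{(r,l)}\|_2 .
\end{equation}

For the average, \eqref{eq:adjoint} with $t=1$ gives $\sum_{t,k}\eta_t\|\bar g_{(t,k)}\|_2\gtrsim nK$. By \eqref{eq:Ui}, $\sum_i\|U_i\|_2\ge cnK-CKT_n\gtrsim nK$. Cauchy--Schwarz and \eqref{eq:bessel} give $\var\,U\gtrsim nK$.

For the final iterate, \eqref{eq:adjoint} gives $\sum_k\|\bar g_{(t,k)}\|_2\ge K-CK(T_n-T_t)\ge K/2$ whenever $T_n-T_t\le c$. The number of such $t$ is of order $1/\eta_n$, and each has $\eta_t\asymp\eta_n$. For each of them, \eqref{eq:Ui} and Cauchy--Schwarz give $\sum_k\|U_{(t,k)}\|_2^2\gtrsim K\eta_n^2$. Thus $\var\,U\gtrsim K\eta_n$. \qed

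\subsection{Proof of Proposition \ref{prop:moment}}
The matrix $P_{j,t}-J$ is symmetric, and by the definition of $\tm$,
\begin{equation}\label{eq:mix}
|P_{j,t}-J|_\infty\le4\cdot2^{-(t-j+1)/\tm}.
\end{equation}
Recall $z_t=(I-J)u_t$. By \eqref{eq:z} and \eqref{eq:bounded},
\[\bar z_t:=\max_k\|z_t^k\|_p\lesssim2^{-t/\tm}+\sum_{j\le t}\eta_j2^{-(t-j)/\tm}\lesssim\tm\eta_t+e^{-cT_t}.\]
For constant steps the last inequality uses $\kappa\le1$. For the steps \eqref{eq:steps}, split the sum at $t/2$ and use $T_t\lesssim t\eta_t$ and $2^{-t/(2\tm)}\lesssim\tm/t$.

Now write
\[Y_t=Y_{t-1}-\eta_t\nabla F(Y_{t-1})-\frac{\eta_t}K\sum_k\{H_k(\theta_{t-1}^k)-H_k(Y_{t-1})\}-\frac{\eta_t}K\sum_k\{\mathbf h_t^k-H_k(\theta_{t-1}^k)\}.\]
Let $x_t=\|Y_t-\ts\|_p$. Apply \eqref{eq:rio} to the terms of the last sum one at a time. When $\eta_t\le\eta_*$, this gives
\[x_t^2\le(q_tx_{t-1}+L\eta_t\bar z_{t-1})^2+C\eta_t^2/K\le q_tx_{t-1}^2+C\eta_t(\bar z_{t-1}^2+\eta_t/K).\]
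The initial steps are covered by \eqref{eq:bounded}. Iterating with \eqref{eq:sums} yields $x_t\lesssim r_t$ for a small enough $c$, and the first claim follows.

For the second claim, use $|P_{j,t}-J|\le\rho^{\lfloor(t-j+1)/\tau\rfloor}$ in \eqref{eq:z} to get $\|z_t\|_*\lesssim\eta_t$. The same recursion holds for $\|Y_t-\ts\|_2$, with $\|z_{t-1}\|_*$ in place of $\bar z_{t-1}$. \qed

\subsection{Proof of Proposition \ref{prop:lin}}
We have $\sum_ku_t^k=(I-\eta_tA)\sum_ku_{t-1}^k-\eta_t\sum_k(\mathbf h_t^k-Au_{t-1}^k)$. Hence, up to a deterministic vector,
\[R=-\sum_{t=1}^nQ_t^a\sum_k\{\mathbf h_t^k-h_k(\ts,\xi_t^k)-Au_{t-1}^k\},\]
and $|Q_t^a|\lesssim1$ by \eqref{eq:sums}. Apply $\Delta_i$ and write $\delta_t=\Delta_iu_t$. Terms with $t<s$ vanish. The term $t=s$ has $L^2$ norm $O(\|u_{s-1}^l\|_2)=O(r_s)$. For $t>s$, the inner sum becomes
\[\sum_k\{\Delta_iH_k(\theta_{t-1}^k)-A_k\delta_{t-1}^k\}+\sum_k\Delta_i\{\mathbf h_t^k-H_k(\theta_{t-1}^k)\}+\sum_k(A_k-A)\delta_{t-1}^k .\]
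We bound the contributions of these three sums to $\|\Delta_iR\|_2$.

For the first sum, use the Lipschitz bound on $\nabla H_k$ and the $L^4$ bounds in Propositions \ref{prop:diff} and \ref{prop:moment}. Its contribution is at most $Cr_s\sum_{t,k}e_i(t,k)\lesssim r_s$.

The terms of the second sum are martingale differences, orthogonal over $(t,k)$. By \eqref{eq:mix}, the square of their contribution is at most a constant times
\[\sum_{t,k}e_i(t,k)^2\le\eta_s^2\sum_{t\ge s}\pi_{s,t}^2\max_kP_{s,t}(k,l)\lesssim\eta_s/K+\tm\eta_s^2\lesssim r_s^2 .\]

In the third sum we may replace $\delta_{t-1}$ by $(I-J)\delta_{t-1}$, because $\sum_k(A_k-A)=0$. By \eqref{eq:z}, $(I-J)\delta_t=-\sum_{j=s}^t\eta_j(P_{j,t}-J)\Delta_i\mathbf h_j$. Applying \eqref{eq:mix} to column sums, the contribution is at most
\[C\tm\sum_{j\ge s}\eta_j\sum_k\|\Delta_i\mathbf h_j^k\|_2\lesssim\tm\Big(\eta_s+\sum_{j>s}\eta_j\eta_s\pi_{s,j}\Big)\lesssim\tm\eta_s\le r_s .\]
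This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:bias}}
We show that the joint moments of the clients approximately solve a linear system that is analytic in $\kappa$ and uniformly invertible.

\subsubsection*{Step I: the periodic regime}
Extend the observations and the matrices $C_t$ to all $t\in\mathbb Z$. Start all clients from $\ts$ at time $-\ell\tau$ and let $\ell\to\infty$. By \eqref{eq:contract} and \eqref{eq:bounded}, these runs converge in $L^{4m}$ to an adapted solution of \eqref{eq:alg} whose law is $\tau$-periodic. At time $t\ge0$, each client in this solution is within $O(e^{-\mu\eta t/2})$ of the original run in $L^{4m}$. It is therefore enough to treat the periodic solution, whose errors we again denote by $u_t^k$. Proposition \ref{prop:moment} gives
\begin{equation}\label{eq:apriori}
\max_k\|u_t^k\|_{4m}\lesssim\sqrt\kappa .
\end{equation}

\subsubsection*{Step II: the moment recursion}
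Let $\mathbb X$ be the space of families $\sM=(\sM^r)_{0\le r<2m}$ with $\sM^r:[K]^r\to(\mathbb C^d)^{\otimes r}$. Its norm is $\max_{r,\mathbf k}|\sM^r(\mathbf k)|$. Let $\mathbb X^+=\{\sM:\sM^0=0\}$. Define $\sM_t\in\mathbb X$ by
\[\sM_t^0=1,\qquad \sM_t^r(k_1,\dots,k_r)=\E[u_t^{k_1}\otimes\dots\otimes u_t^{k_r}].\]
Let $\cW_t$ and $\Pi$ act on the client indices of $\sM^r$ by $C_t^{\otimes r}$ and $J^{\otimes r}$. Both have norm one, and $\cW_t\Pi=\Pi\cW_t=\Pi$.

For $\mathbf k\in[K]^r$ and $x=(x_1,\dots,x_r)\in(\R^d)^r$, expand
\[\E\bigotimes_{a=1}^r\{x_a-\eta h_{k_a}(\ts+x_a,\xi^{k_a})\}=\bigotimes_{a=1}^rx_a+\sum_{j=1}^r\eta^j\Psi_{\mathbf k,j}(x).\]
Here equal client indices share one observation. By Assumption \ref{as:high} and H\"older's inequality, $\Psi_{\mathbf k,j}$ and its derivatives up to order $2m$ are $O((1+|x|)^{2m})$. So its Taylor polynomial of degree $2m-1$ at zero has bounded coefficients, and the remainder is $O(|x|^{2m}+|x|^{4m})$.

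Substitute $x_a=u_{t-1}^{k_a}$ and take expectations. Each monomial becomes an entry of $\sM_{t-1}$, possibly with repeated client indices. The remainder becomes $O(\kappa^m)$ by \eqref{eq:apriori}. Thus
\begin{equation}\label{eq:momrec}
\sM_t=\cW_t\Big(I+\sum_{j=1}^{2m-1}\eta^j\cL_j\Big)\sM_{t-1}+O(\eta\kappa^m),
\end{equation}
with operators $\cL_j:\mathbb X\to\mathbb X^+$ that do not depend on $\eta$. Each entry of $\cL_j\sM$ involves boundedly many entries of $\sM$, so $\|\cL_j\|\lesssim1$ uniformly in $K$.

We need $\cL_1$ explicitly. Since $\Psi_{\mathbf k,1}(x)=-\sum_ax_1\otimes\dots\otimes H_{k_a}(\ts+x_a)\otimes\dots\otimes x_r$, we take
\[(\cL_1\sM)^r(\mathbf k)=-\sum_{a=1}^r\sum_{q=0}^{2m-r}\frac1{q!}\,[\nabla^qH_{k_a}(\ts)]\;\sM^{r+q-1}(k_1,\dots,k_{a-1},\underbrace{k_a,\dots,k_a}_{q},k_{a+1},\dots,k_r).\]
The bracket is a linear map $(\mathbb C^d)^{\otimes q}\to\mathbb C^d$ acting on the $q$ marked slots.

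Suppose $\sM=\Pi\sM$, so that its entries do not depend on $\mathbf k$. Averaging the last display over $\mathbf k$ replaces $H_{k_a}$ by $\nabla F$. The terms with $q=0$ then vanish, because $\nabla F(\ts)=0$. Hence $\Pi\cL_1$ is block triangular on $\Pi\mathbb X^+$. Its $r$-th diagonal block is $-\sum_aI\otimes\dots\otimes A\otimes\dots\otimes I$, which is symmetric with eigenvalues at most $-\mu$. Therefore
\begin{equation}\label{eq:inv}
\Pi\cL_1\text{ has an inverse of norm }O(1)\text{ on }\Pi\mathbb X^+ .
\end{equation}

\subsubsection*{Step III: one mixing time}
Fix $t$ and let $\cP=\cW_{t+\tm}\cdots\cW_{t+1}$. It acts on $\sM^r$ by $(\bC^{\tm/\tau})^{\otimes r}$. Replacing the tensor factors one at a time gives $\|\cP^\ell-\Pi\|\le2m\,2^{-\ell}$ for $\ell\ge1$. So $I-\cP$ has an inverse of norm $O(1)$ on $\ker\Pi$.

Define an operator-valued polynomial $\cB$ in $z\in\mathbb C$ by
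\[\cP+z\cB(z)=\prod_{s=t+1}^{t+\tm}\cW_s\Big(I+\sum_j(z/\tm)^j\cL_j\Big),\]
with later factors on the left. For $|z|\le1$ the product has norm at most $(1+C/\tm)^{\tm}\le e^C$. By Cauchy's estimates, $\|\cB(z)\|\lesssim1$ and $\|\cB(z)-\cB(0)\|\lesssim|z|$ for $|z|\le1/2$. The operator $\cB(0)$ is an average of products of the $\cW_s$ with one factor $\cL_1$ inserted. Hence $\Pi\cB(0)\Pi=\Pi\cL_1\Pi$.

As $\tau$ divides $\tm$, we have $\sM_{t+\tm}=\sM_t$. Iterating \eqref{eq:momrec} for $\tm$ steps therefore gives
\[(I-\cP-\kappa\cB(\kappa))\sM_t=O(\kappa^{m+1}).\]
Apply $\kappa^{-1}\Pi+(I-\Pi)$ and use $\Pi(I-\cP)=0$. We obtain
\begin{equation}\label{eq:system}
\cN(\kappa)\sM_t=O(\kappa^m),\qquad \cN(z):=I-\cP-\Pi\cB(z)-z(I-\Pi)\cB(z).
\end{equation}

\subsubsection*{Step IV: inversion}
The operator $\cN(z)$ maps $\mathbb X$ into $\mathbb X^+$. Let $\cN^+(z)$ be its restriction to $\mathbb X^+$. With $\sM^\perp=(I-\Pi)\sM$, the equation $\cN^+(0)\sM=\mathsf Y$ is equivalent to
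\[(I-\cP)\sM^\perp=(I-\Pi)\mathsf Y,\qquad -\Pi\cL_1\Pi\sM=\Pi\mathsf Y+\Pi\cB(0)\sM^\perp .\]
By Step III and \eqref{eq:inv}, it has a unique solution, of norm $O(\|\mathsf Y\|)$. Moreover $\|\cN(z)-\cN(0)\|\lesssim|z|$. By the Neumann series, $\cN^+(z)^{-1}$ is analytic and bounded on a disc around zero. Neither the radius nor the bound depends on $K$, $\tau$, $\bC$ or $t$.

Let $\mathsf e=(1,0,\dots,0)\in\mathbb X$ and $\varphi(z)=-\cN^+(z)^{-1}\cN(z)\mathsf e$. This function is analytic and bounded on the same disc, and it does not depend on $\eta$. By \eqref{eq:system},
\[\sM_t-\mathsf e=\varphi(\kappa)+O(\kappa^m),\qquad 0<\kappa\le c .\]
Letting $\eta\to0$ and using \eqref{eq:apriori} shows that $\varphi(0)=0$. Cauchy's estimates give $\varphi(\kappa)=\sum_{r=1}^{m-1}\varphi^{(r)}(0)\kappa^r/r!+O(\kappa^m)$, and the coefficients are real. Since $\E Y_t-\ts=K^{-1}\sum_k\sM_t^1(k)$ for the periodic solution, the proposition follows. \qed

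\end{document}
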